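# A short proof of a corrected regret bound for UCB with clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the regret bound claimed for ClusUCB, a bandit algorithm that eliminates both single arms and clusters of arms. The claim is false as printed, since its right-hand side can be negative. We prove the printed inequality, with its constants, when both elimination parameters exceed $1/8$ and the gap threshold lies above an explicit limit. For the recommended tuning, with the main loop allowed to continue, we recover the whole claimed range of thresholds: verbatim for $K\ge 26$ arms, and for every $K$ once negative logarithms are replaced by zero. The proof replaces the six cases of the original argument by one stopping round and one geometric series.

## 1. Introduction

In a stochastic bandit problem, a learner makes $T$ pulls among $K\ge2$ arms. Each pull of arm $i$ returns an independent reward in $[0,1]$ from a fixed distribution with mean $r_i$. Put $r^*=\max_i r_i$ and $\Delta_i=r^*-r_i$. If arm $i$ is pulled $N_i(T)$ times, the regret is

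$$R_T=\sum_i\Delta_iN_i(T)\ \ge 0 .$$

UCB1 (Auer et al., 2002) has expected regret $O(K\log T/\Delta)$, where $\Delta$ is the least positive gap. UCB-Improved (Auer & Ortner, 2010) eliminates arms in rounds and reduces the logarithm to $\log(T\Delta^2)$. Perchet & Rigollet (2013) obtain a similar bound for Successive Elimination. ClusUCB was introduced in *UCB with clustering and improved exploration* (Anonymous), called *the source* below. Its analysis extends the case distinction of Auer and Ortner, as does the analysis of a related algorithm by Mukherjee et al. (2018). We know of no other proof of the ClusUCB bound.

### Our Work

Theorem 1 of the source cannot be proved as stated. We give three counterexamples and prove the corrected statements in Table 1.

The earlier elimination analyses treat two errors separately: a poor arm survives too long, or the optimal arm is removed. Clustering splits these into further cases. All of them require the same event, namely that an active arm is overestimated relative to the optimal arm. We stop the analysis at the first round in which this happens and never need to ask what was eliminated afterwards.

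Charging a first failure at the largest gap still in play is an existing idea. The closest form is decomposition (2.3) of Perchet & Rigollet (2013), who then bound the two errors separately, using a maximal inequality and summation by parts. Weighting each round's failure probability by that round's accuracy appears in Auer & Ortner (2010) and, for linear bandits, in arXiv:2612.23457. What is added here is a single family of events that handles both tests of ClusUCB, together with the corrections.

**Table 1: Status of the claimed bound (2).** The recommended tuning is $\rho_a=\rho_s=\frac12$, $\psi=T/\log K$. The printed loop ends at round $M_0$ and the continued loop at $M_1$.

| Setting | Threshold $b$ | Status |
|---|---|---|
| $\rho_a,\rho_s>1/8$, any $\psi$, any last round | $b\ge b_{\min}$ | true as printed |
| recommended, $M_1$, $K\ge26$ | whole claimed range | true as printed |
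| recommended, $M_1$, any $K$ | whole claimed range | true with $\log^+$ |
| $\rho_a,\rho_s\ge1/4$, any $\psi$, $M_1$ | $b>0$ | true with $\log^+$ and a larger $C_1$ |
| recommended, $K\le18$ | $\sqrt{K/(7T)}$ | false |
| recommended, no learning after $M_0$ | $T^{-\alpha}/2$, $\frac14<\alpha<\frac12$ | false |
| $\rho_a=\rho_s<1/32$, large $\psi$ | $1/2$ | false |

Section 2 describes the algorithm, Section 3 states the results, and Section 4 proves the main theorem. The corollaries and counterexamples are proved in the appendices.

## 2. Clustered UCB

**Notation.** As in the source, the optimal arm $*$ is unique. The arms are divided into $p$ clusters before any pull, and $s^*$ is the cluster containing $*$. We condition on this partition, which may be arbitrary. The parameters are $\rho_a,\rho_s,\psi>0$, with $\psi T\ge4$. Put $\sigma=\rho_a+\rho_s$. Let $\rho_i=\rho_a$ for $i\in s^*$ and $\rho_i=\rho_s$ otherwise. Define

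$$\epsilon_m=2^{-m},\qquad L_m=\log(\psi T\epsilon_m^2),\qquad n_m=\Big\lceil\frac{2L_m}{\epsilon_m}\Big\rceil,\qquad w_m(\rho)=\sqrt{\frac{2\rho L_m}{n_m}}\le\sqrt{\rho\epsilon_m}. \tag{1}$$

Thus $w_m$ is twice the source's confidence radius. Let $\hat r_{i,m}$ be the average of the first $n_m$ rewards of arm $i$. Let $B_m$ be the set of arms active when round $m$ begins.

**The algorithm.** All comparisons are between active arms.

> **Algorithm 1: ClusUCB with last round $M$**
>
> Start with every arm active. For $m=0,\dots,M$:
>
> 1. Bring each active arm up to $n_m$ pulls.
> 2. *Arm elimination.* Remove each arm whose average is more than $w_m(\rho_a)$ below the highest average in its cluster.
> 3. *Cluster elimination.* Remove each cluster whose highest average is more than $w_m(\rho_s)$ below the highest average overall.
>
> Give any remaining pulls to arms of $B_{M+1}$, by any rule. Halt as soon as $T$ pulls have been made.

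A sole survivor is never removed, so the source's rule for that situation is included.

The rounds make sense when $L_M>0$ and $n_0\le\dots\le n_M$, and we always assume this. Two values of $M$ matter:

$$M_0=\Big\lfloor\tfrac12\log_2\frac{7T}{K}\Big\rfloor,\qquad M_1=\Big\lfloor\tfrac12\log_2\frac{\psi T}{4}\Big\rfloor .$$

Every $0\le M\le M_1$ is allowed, because $L_{m+1}\ge\log4$ gives $2L_{m+1}\ge L_m$.

The source ends its loop at $M_0$ and does not say what happens if several arms remain. When $\psi K\ge28$ we have $M_0\le M_1$, so continuing to $M_1$ is one way to fill this omission.

## 3. Main results

For a threshold $b>0$, write $\beta_i=\max\{\Delta_i,b\}$ and

$$\ell_i(\rho)=\frac{32\rho}{\Delta_i}\log\frac{\psi T\Delta_i^4}{16\rho^2},\qquad 
F_1(\rho,x)=2Tx\Big(\frac{16\rho^2}{\psi Tx^4}\Big)^{\rho},\qquad 
F_2(\rho,x)=2^{3/2}Tx\Big(\frac{4\rho^2}{\psi Tx^4}\Big)^{\rho}.$$

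Here $F_k(\rho,x)=C_k(\rho)T^{1-\rho}/x^{4\rho-1}$, with the source's constants $C_1(\rho)=2^{1+4\rho}\rho^{2\rho}/\psi^\rho$ and $C_2(\rho)=2^{2\rho+3/2}\rho^{2\rho}/\psi^\rho$. The source claims that, for all $b\ge\sqrt{K/(7T)}$,

$$
\begin{aligned}
\mathbb E[R_T]\le\mathcal B(b):={}&\sum_{i\in s^*,\,\Delta_i>b}\big[F_1(\rho_a,\Delta_i)+\Delta_i+\ell_i(\rho_a)\big]\\
&+\sum_{\Delta_i>b}\big[2\Delta_i+F_1(\rho_s,\Delta_i)+\ell_i(\rho_a)+\ell_i(\rho_s)\big]\\
&+\sum_{i\in s^*\setminus\{*\}}F_2(\rho_a,\beta_i)+2\sum_{i\notin s^*}F_2(\rho_s,\beta_i)+T\max_{\Delta_i\le b}\Delta_i .
\end{aligned}\tag{2}
$$

The following theorem corrects the lower limit on $b$ and needs only some of these terms.

**Theorem 1 (Regret bound).** *Let $\rho_a,\rho_s>1/8$, and define*

$$\gamma=\max_{\rho\in\{\rho_a,\rho_s\}}\frac{50\sigma^2}{\rho\,(2^{3/2}-2^{2-4\rho})^{1/(2\rho)}},\qquad b_{\min}=\max\Big\{5\sigma\epsilon_M,\ \frac{\gamma}{\sqrt{\psi T}}\Big\}^{1/2}.$$

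*For every $b\ge b_{\min}$,*

$$\mathbb E[R_T]\le\sum_{\Delta_i>b}\big[\Delta_i+\ell_i(\rho_a)+\ell_i(\rho_s)\big]+\sum_{i\ne*}F_2(\rho_i,\beta_i)+T\max_{\Delta_i\le b}\Delta_i\ \le\ \mathcal B(b). \tag{3}$$

*Proof.* See Section 4. □

The theorem covers every value of $\rho_a,\rho_s$ used in the source, namely $\frac14$, $\frac12$ and $1$.

For the continued loop we can also go below $b_{\min}$. Let $\ell_i^+$ and $\mathcal B^+$ denote $\ell_i$ and $\mathcal B$ with $\log$ replaced by $\log^+=\max\{\log,0\}$.

**Corollary 1 (Recommended tuning).** *Let $\rho_a=\rho_s=\frac12$, $\psi=T/\log K$ and $M=M_1$. Then $\mathbb E[R_T]\le\mathcal B^+(b)$ for all $b\ge\sqrt{K/(7T)}$. If $K\ge26$, then (2) holds verbatim for all such $b$.*

**Corollary 2 (Other tunings).** *Let $\rho_a,\rho_s\ge\frac14$ and $M=M_1$. For every $\psi$ and every $b>0$, the bound $\mathbb E[R_T]\le\mathcal B^+(b)$ holds after multiplying $C_1(\rho_s)$ by a constant that depends only on $\rho_a$ and $\rho_s$.*

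*Proofs.* See Appendix A. □

### Analysis of the printed claim

**Proposition 1.** *In each of the following settings, (2) fails for all large $T$, for some instance and some $b\ge\sqrt{K/(7T)}$.*

*(a) The tuning is the recommended one and $2\le K\le18$. Here $\mathcal B(b)<0$, so no algorithm satisfies (2).*

*(b) The tuning is the recommended one, $K=2$, $M=M_0$, and the final rule ignores rewards received after round $M_0$. Examples of such rules are alternating between the survivors and committing to the empirical leader.*

*(c) $K=2$, $\rho_a=\rho_s=\rho<1/32$ and $\psi=T^{1/\rho-1}$.*

*Proof.* See Appendix B. □

Part (b) reflects a gap in the source's proof. That proof waits until $\sqrt{\epsilon_m}$ is of order $\Delta_i$, but the printed loop stops when $\sqrt{\epsilon_m}$ is of order $(K/T)^{1/4}$.

## 4. Proof of Theorem 1

The only external result needed is the inequality of Hoeffding (1963). If $Y_1,\dots,Y_N$ are independent and each lies in an interval of length one, then $\mathbb P\big(\sum_k(Y_k-\mathbb EY_k)\ge t\big)\le e^{-2t^2/N}$ for $t\ge0$.

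Draw an infinite reward sequence for each arm in advance, and define $B_0\supseteq\dots\supseteq B_{M+1}$ by running all rounds without regard to the horizon. The actual algorithm follows this run until time $T$.

Put $d_m=\sqrt{10\sigma\epsilon_m}$. The hypotheses give $d_0>1$ and $d_{M+1}\le b$. For $i\ne*$ and $m\le M$, let

$$E_{i,m}=\big\{\hat r_{i,m}-\hat r_{*,m}+\Delta_i>w_m(\rho_i)\big\}.$$

Hoeffding's inequality with $N=2n_m$ gives

$$\mathbb P(E_{i,m})\le e^{-n_mw_m(\rho_i)^2}=e^{-2\rho_iL_m}=\Big(\frac{100\sigma^2}{\psi Td_m^4}\Big)^{2\rho_i}. \tag{4}$$

Let $\tau$ be the first round $m$ in which $E_{i,m}$ occurs for some $i\in B_m\setminus\{*\}$. Set $\tau=M+1$ if there is none.

**Step 1: Up to round $\tau$, active arms have small gaps.** We claim that

$$*\in B_m\quad\text{and}\quad\max_{i\in B_m}\Delta_i\le d_m\qquad\text{for all }m\le\tau. \tag{5}$$

This holds for $m=0$. Suppose it holds for some $m<\tau$. No active arm of $s^*$ leads $*$ by more than $w_m(\rho_a)$, and no other active arm leads $*$ by more than $w_m(\rho_s)$. Hence $*$ survives both tests.

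Any other survivor $i$ is within $w_m(\rho_a)$ of its cluster's leader, which is within $w_m(\rho_s)$ of the overall leader. So $\hat r_{*,m}-\hat r_{i,m}\le w_m(\rho_a)+w_m(\rho_s)$. Since $E_{i,m}$ does not occur,

$$\Delta_i\le w_m(\rho_a)+w_m(\rho_s)+w_m(\rho_i)\le\sqrt{5\sigma\epsilon_m}=d_{m+1},$$

by (1) and the Cauchy–Schwarz inequality $2\sqrt x+\sqrt y\le\sqrt{5(x+y)}$. This proves (5).

All pulls of arms with $\Delta_i\le b$ together cost at most $T\max_{\Delta_i\le b}\Delta_i$. We split the remaining pulls at the start of round $\tau$.

**Step 2: Pulls before round $\tau$.** Given $\Delta_i>b$, take the $m\le M$ for which $d_{m+1}<\Delta_i\le d_m$, that is,

$$\frac{\Delta_i^2}{10\sigma}\le\epsilon_m<\frac{\Delta_i^2}{5\sigma}.$$

By (5), arm $i$ is pulled at most $n_m$ times before round $\tau$. These pulls cost at most

$$\Delta_in_m\le\Delta_i+\frac{20\sigma}{\Delta_i}\log\frac{\psi T\Delta_i^4}{25\sigma^2}\le\Delta_i+\ell_i(\rho_a)+\ell_i(\rho_s). \tag{6}$$

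For the last inequality, the displayed logarithm exceeds $L_m>0$ and is smaller than the logarithms in $\ell_i(\rho_a)$ and $\ell_i(\rho_s)$. In particular, both of these terms are positive.

**Step 3: Pulls from round $\tau$ onward.** These go to arms of $B_\tau$, so by (5) they cost at most $Td_\tau$. They can involve an arm of gap above $b$ only if $d_\tau>b$. In that event $\tau\le M$, so some $E_{i,\tau}$ occurs with $i\in B_\tau$, and (5) gives $d_\tau\ge\beta_i$. The expected cost is therefore at most

$$T\sum_{i\ne*}\ \sum_{m\le M:\ d_m\ge\beta_i}d_m\,\mathbb P(E_{i,m})\ \le\ \sum_{i\ne*}\frac{T\beta_i}{1-2^{1/2-4\rho_i}}\Big(\frac{100\sigma^2}{\psi T\beta_i^4}\Big)^{2\rho_i}. \tag{7}$$

Here we used (4) and summed a geometric series. Listed in increasing order, the relevant $d_m$ are at least $\beta_i,\sqrt2\,\beta_i,2\beta_i,\dots$, and they appear with exponent $1-8\rho_i<0$.

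The $i$-th term on the right of (7), divided by $F_2(\rho_i,\beta_i)$, equals

$$\frac1{2^{3/2}-2^{2-4\rho_i}}\Big(\frac{2500\sigma^4}{\rho_i^2\,\psi T\beta_i^4}\Big)^{\rho_i}\le\Big(\frac{\gamma^2}{\psi Tb^4}\Big)^{\rho_i}\le1 .$$

Adding the three contributions gives the first inequality in (3). The second holds because the remaining terms of $\mathcal B(b)$ are nonnegative. □

## 5. Conclusions and future work

One stopping round controls both elimination tests of ClusUCB, for any partition of the arms. This yields the source's inequality on a corrected range of thresholds. For the recommended tuning with the continued loop and $K\ge26$, it yields the whole claimed range.

The proofs and counterexamples do not cover every remaining case:

- We prove no upper bound when $\min\{\rho_a,\rho_s\}\le1/8$, while the counterexample requires values below $1/32$.
- For general tunings and $b<b_{\min}$, we need $\rho_a,\rho_s\ge1/4$ and lose a constant factor in one term.
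- For $19\le K\le25$, Corollary 1 is proved only with $\log^+$.

We make no claim about the variants EClusUCB and AClusUCB, whose active arms have unequal sample sizes.

## References

Anonymous. UCB with clustering and improved exploration. Manuscript.

*Arm elimination is optimal for linear bandits.* arXiv:2612.23457, 2026.

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Auer, P. and Ortner, R. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Mukherjee, S., Naveen, K. P., Sudarsanam, N., and Ravindran, B. Efficient-UCBV: An almost optimal algorithm using variance estimates. In *AAAI*, 2018. arXiv:1711.03591.

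Perchet, V. and Rigollet, P. The multi-armed bandit problem with covariates. *Annals of Statistics*, 41(2):693–721, 2013.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

Write $\lambda=\sqrt{\log K}$ and $u_i=T\Delta_i^2/(2\lambda)$. Both $\lambda$ and $K/\lambda$ increase with $K\ge2$. Under the recommended tuning,

$$T\Delta_i=\frac{2\lambda u_i}{\Delta_i},\qquad F_1(\tfrac12,\Delta_i)=\frac{4\lambda}{\Delta_i},\qquad F_2(\tfrac12,\Delta_i)=\frac{2\sqrt2\,\lambda}{\Delta_i},\qquad \ell_i(\tfrac12)=\frac{32\log u_i}{\Delta_i}. \tag{8}$$

### A. Proofs of Corollaries 1 and 2

By Theorem 1, we may assume $b<b_{\min}$. Since $\epsilon_{M_1}<4/\sqrt{\psi T}$, we have $b_{\min}^2\le g/\sqrt{\psi T}$, where $g=\max\{20\sigma,\gamma\}$.

Apply the first inequality of (3) at $b_{\min}$. For $\rho\ge\frac14$, the function $F_2(\rho,\cdot)$ is nonincreasing. So every term obtained is bounded by its counterpart in $\mathcal B^+(b)$, with one possible exception: the last term may be $T\Delta_j$ for an arm with $b<\Delta_j\le b_{\min}$. For that arm, the terms

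$$F_1(\rho_s,\Delta_j)+\ell_j^+(\rho_a)+\ell_j^+(\rho_s) \tag{9}$$

of $\mathcal B^+(b)$ have not been used. It suffices to cover $T\Delta_j$ with them.

*Corollary 2.* The required constant comes from

$$\frac{T\Delta_j}{F_1(\rho_s,\Delta_j)}=\frac12\Big(\frac{\psi T\Delta_j^4}{16\rho_s^2}\Big)^{\rho_s}\le\frac12\Big(\frac{g}{4\rho_s}\Big)^{2\rho_s}.$$

*Corollary 1.* Now $g=100/(2\sqrt2-1)<55$, so

$$K/7\le Tb^2<T\Delta_j^2<55\lambda .$$

Thus $u_j<27.5$. Also $K/\lambda<385<e^9/3$, which forces $\lambda<3$.

If $u_j\le2$, then $2\lambda u_j\le4\lambda$. Otherwise $2\lambda u_j\le6u_j\le64\log u_j$. The last inequality holds at $2$ and at $27.5$, and hence between them by concavity. In either case, (8) shows that (9) is at least $T\Delta_j$.

Finally, let $K\ge26$. Then $\Delta_i>b\ge\sqrt{K/(7T)}$ implies $u_i>K/(14\lambda)>1$, so $\mathcal B^+(b)=\mathcal B(b)$. □

### B. Proof of Proposition 1

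In all three examples the clusters are singletons, and all suboptimal arms have the same gap $\Delta>b$. Write $\rho=\rho_a=\rho_s$. For any suboptimal arm $i$,

$$\mathcal B(b)=(K-1)\big[2\Delta+F_1(\rho,\Delta)+2F_2(\rho,\Delta)+2\ell_i(\rho)\big].$$

**(a)** Take $b=\sqrt{K/(7T)}$ and choose $\Delta$ so that $u_i=0.76$. For $K\le18$ we have $\lambda<1.701$ and $K/(14\lambda)<0.757$, so $\Delta>b$. By (8),

$$\frac{\mathcal B(b)}{K-1}=2\Delta+\frac{(4+4\sqrt2)\lambda+64\log0.76}{\Delta}<2\Delta-\frac1\Delta .$$

This is negative for large $T$.

**(b)** We use Le Cam's two-point method and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009, Chapter 2). Fix $\alpha\in(\frac14,\frac12)$, and put $\Delta=T^{-\alpha}$ and $b=\Delta/2$. By (8), $\mathcal B(b)=O(T^\alpha\log T)$.

Consider the two Bernoulli instances with means $(\frac12+\Delta,\frac12)$ and $(\frac12,\frac12+\Delta)$. Apart from independent randomization, all pulls are determined by the first $n_{M_0}=O(\sqrt T\log T)$ rewards of each arm. The Kullback–Leibler divergence between the two laws of these rewards is $O(n_{M_0}\Delta^2)=o(1)$. Hence $|\mathbb E_1N_1(T)-\mathbb E_2N_1(T)|=o(T)$, and

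$$\mathbb E_1R_T+\mathbb E_2R_T=\Delta\big(T-\mathbb E_1N_1(T)+\mathbb E_2N_1(T)\big)=(1-o(1))\,T^{1-\alpha}.$$

Since $1-\alpha>\alpha$, one of the two instances violates (2).

**(c)** Let the two arms pay the constants $1$ and $0$, and take $b=\frac12$. For large $T$, round $0$ is completed and costs $n_0\ge(2/\rho)\log T$. Since $(\psi T)^\rho=T$, the terms $F_1(\rho,1)$ and $F_2(\rho,1)$ do not depend on $T$, and $\mathcal B(b)=64\log T+O(1)$. As $2/\rho>64$, the bound fails. □
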